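# With entanglement and vanishing error, the Plotkin threshold is set by the largest triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how distant the codewords of an entanglement-assisted code can be if, at each fixed block length, the error is only required to tend to zero as the shared state grows. For any symmetric distance on a finite alphabet, let Δ be the largest average side length of a triangle of letters. We show that such codes have positive rate at every relative distance below Δ, and at most two messages at every relative distance above Δ. Ternary codes can thus have relative Hamming distance arbitrarily close to 1, whereas exactly error-free codes stop at 2/3. Consequently, entanglement strictly increases the zero-rate error exponent of every discrete memoryless channel with positive capacity and no zero-error capacity. We determine this exponent exactly for erasure channels with at least three inputs, and up to an additive $6\log|X|$ for pairwise reversible channels with input set $X$ and no zero-error capacity.

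## I. Introduction

The Plotkin bound [1] says that $q$-ary codes of positive rate cannot have relative Hamming distance above $1-1/q$. Berlekamp used the same averaging argument to find the best exponent with which the error probability of a noisy channel can decay at rates near zero [2].

Entanglement between the sender and receiver does not change the capacity of a classical channel [3], but it can increase the number of messages sent with no error [4]. Beigi [5], and independently Duan, Severini and Winter [6], bounded this number by the Lovász theta function of the confusability graph. Cubitt *et al.* [7] strengthened the bound to Schrijver's function, so the Plotkin bound holds for exactly error-free entanglement-assisted codes.

These two bounds behave differently under small errors. Beigi's vectors satisfy their orthogonality relations up to an error that does not depend on the dimension of the shared state. The proof of Schrijver's bound gives no such uniformity. It is therefore natural to ask what replaces the Plotkin threshold when the error is arbitrarily small rather than zero.

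In this paper we show that the threshold is determined by three letters, for every finite alphabet and every symmetric distance. Exponentially many messages can be kept almost as far apart as three classical codewords, and no farther. For example, a message of positive rate can be written in ternary symbols so that it is recovered from any one percent of them, chosen by an adversary who sees the codeword. The error can be made as small as desired without increasing the length. We then apply these codes to error exponents, with unique decoding and no feedback or side channel.

**Related works.** Non-signalling assistance, which is stronger than entanglement, attains the sphere-packing exponent and doubles the zero-rate exponent of the binary symmetric channel; see [8, 9]. Slofstra [10] showed that vanishing error and zero error differ for nonlocal games, and Douglas and Mghirbi [11] study exact codes in several models of entanglement. Mančinska [12] found a channel that carries ten messages with a suitable state but at most nine with maximally entangled states. Her construction, like ours, cancels unwanted inner products using extra dimensions. Samorodnitsky showed that the Lovász function of Hamming graphs can be exponentially large where the Plotkin bound is small; see [13]. Our Lemma 4 uses concentration of sums of one-site observables, as in [14], and the postponement of an error through many levels in Lemma 7 resembles embezzlement [15].

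## II. Codes with vanishing error

All Hilbert spaces are finite dimensional and logarithms are natural. A channel $W(o|x)$ has finite input set $X$ and a finite output set. Two distinct inputs are adjacent in its confusability graph if they can produce a common output.

To send a message $a\in[m]$, Alice measures her half of a shared state and feeds the outcome to the channel. Bob sees the output and measures his half to guess $a$. The error of the code is the largest probability, over $a$, of a wrong guess.

Let $\alpha^*(G)$ be the largest number of messages that can be sent with no error in one use of a channel with confusability graph $G$. Let $\bar\alpha(G)$ be the largest $m$ such that, for every such channel and every $\epsilon>0$, one use suffices to send $m$ messages with error at most $\epsilon$. With $\alpha$ denoting the independence number, $\alpha\le\alpha^*\le\bar\alpha$.

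We build codes from Bob's residual states. A *family* with words in $Y$ is a collection of positive semidefinite operators $\rho^a_y$, $a\in[m]$, $y\in Y$. We write $\rho^a=\sum_y\rho^a_y$. Two positive operators are *orthogonal* if their product is zero.

Suppose the $\rho^a$ have trace one and are pairwise within $\epsilon$ in trace norm. Let the parties share a purification of $\rho^1$. By Uhlmann's theorem, Alice can bring it within $O(\sqrt\epsilon)$ of $\sum_y|y\rangle|\psi^a_y\rangle$, where $\psi^a_y$ purifies $\rho^a_y$, and then measure $y$. So we may analyze a code as if Alice obtained $y$ and Bob held $\rho^a_y$, at a cost of $O(\sqrt\epsilon)$ with an absolute constant.

Let $d:X\times X\to[0,\infty)$ be symmetric with zero diagonal; no triangle inequality is assumed. Extend $d$ additively to words and put

$$\Delta(d)=\frac13\max_{x_0,x_1,x_2\in X}\big[d(x_0,x_1)+d(x_1,x_2)+d(x_2,x_0)\big].$$

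The letters need not be distinct. Let $G_n(D)$ be the graph on $X^n$ in which distinct words are adjacent if their distance is less than $Dn$.

## III. The Lovász and Plotkin bounds

The Lovász function $\vartheta(G)$ is the maximum of $\sum_{x,x'}B_{xx'}$ over positive semidefinite matrices $B$ of trace one that vanish on edges. Schrijver's function $\vartheta'(G)$ also requires $B_{xx'}\ge0$, and $\alpha^*\le\vartheta'$ by [7].

For the $q$-ary Hamming distance, the matrix with entries $(1-1/q)n-d(x,x')$ is positive semidefinite. Pairing it with $B$ gives the Plotkin bound

$$\alpha^*(G_n(D))\le\frac{D}{D-1+1/q}\qquad (D>1-1/q).\tag{1}$$

Now consider a code with error $\epsilon$. By dilation we may assume that the state $\psi$ is pure and Alice's measurements $\{P^a_x\}$ are projective. Let $\rho_A$ be her reduced state and put

$$w^a_x=(P^a_x\otimes I)\psi,\qquad \operatorname{ov}(x,x')=\sum_o\min\{W(o|x),W(o|x')\}.$$

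For $a\ne a'$ we have

$$\operatorname{ov}(x,x')\,\big\|P^a_x\rho_AP^{a'}_{x'}\big\|_1^2\le4\epsilon.\tag{2}$$

Indeed, the trace norm equals $|\langle w^{a'}_{x'}|U\otimes I|w^a_x\rangle|$ for some unitary $U$. Let $Q$ be Bob's measurement operator for answer $a$ on output $o$. Writing $I=(I-Q)+Q$ and using Cauchy–Schwarz bounds the squared trace norm by

$$2\langle w^a_x|I\otimes(I-Q)|w^a_x\rangle+2\langle w^{a'}_{x'}|I\otimes Q|w^{a'}_{x'}\rangle.$$

Multiplying by the minimum and summing over $o$ gives (2).

Following [5], let $B$ be the real part of the Gram matrix of the vectors $\sum_aw^a_x$. By (2), any limit point of $B$ as $\epsilon\to0$ vanishes on edges, has trace $m$, and has entry sum $m^2$. Therefore $\bar\alpha\le\vartheta$.

## IV. Main result

**Theorem 1.** *If $0<D<\Delta(d)$, there is $R>0$ such that $\bar\alpha(G_n(D))\ge e^{Rn}$ for all large $n$. If $D>\Delta(d)$, then $\bar\alpha(G_n(D))\le2$ for all $n$.*

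For the Hamming distance, $\Delta=2/3$ if $q=2$ and $\Delta=1$ if $q\ge3$.

To state the consequence for noisy channels, let $\epsilon^*(n,R)$ be the infimum of the error of entanglement-assisted codes with $\lceil e^{nR}\rceil$ messages for $n$ uses of $W$. Define

$$E^*(0^+)=\sup_{R>0}\ \liminf_{n\to\infty}-\tfrac1n\log\epsilon^*(n,R),$$

and define $E(0^+)$ likewise without entanglement. Let $d_W(x,x')=-\log\sum_o\sqrt{W(o|x)W(o|x')}$. If the zero-error capacity is zero, then $d_W$ is finite and, by [2],

$$E(0^+)=\max_P\sum_{x,x'}P(x)P(x')\,d_W(x,x').\tag{3}$$

The channel is *pairwise reversible* if for all $x,x'$,

$$\sum_o\sqrt{W(o|x)W(o|x')}\,\log\frac{W(o|x)}{W(o|x')}=0,$$

where the sum is over common outputs. The $q$-ary symmetric channels are examples.

**Theorem 2.** *If $W$ has positive capacity and its zero-error capacity is zero, then*

$$E^*(0^+)\ge\Delta(d_W)>E(0^+).$$

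*If $W$ is also pairwise reversible, then $E^*(0^+)\le\Delta(d_W)+6\log|X|$. For the $q$-ary erasure channel with $q\ge3$ and erasure probability $0<p<1$, we have $E^*(0^+)=\log(1/p)$, while $E(0^+)=(1-1/q)\log(1/p)$.*

Both lower bounds come from the following construction.

**Proposition 3.** *For every $\eta>0$ there is $n_0$ with the following property. For all $k\ge1$ and $\epsilon>0$ there is a family with $2^k$ messages and words in $\{0,1,2\}^{kn_0}$ such that:*

- *the $\rho^a$ have trace one and are pairwise within $\epsilon$;*
- *$\rho^a_y\rho^{a'}_{y'}=0$ whenever $a\ne a'$ and $y,y'$ agree in more than a fraction $\eta$ of the positions.*

The essential point is that $n_0$ does not depend on $\epsilon$.

The idea is as follows. We first construct binary families in which non-orthogonal operators of different messages have nearly opposite words. Bob's state is independent of the message except for a small remainder. That remainder shrinks only when the length grows, so we compensate for it with a second family, compensate for the second remainder with a third, and so on.

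Words from consecutive families may agree completely. We therefore use many blocks, and make such words disagree on all earlier blocks. This needs a third letter: any two ternary words have a word that differs from both in every position.

### A. Binary families with a small remainder

For a function on $\{0,1\}^\ell$ write $\hat S(u)=\mathbb E_w(-1)^{u\cdot w}S(w)$, with $w$ uniform. Let $|w|$ denote Hamming weight.

**Lemma 4.** *For large $\ell$ there is $S:\{0,1\}^\ell\to\mathbb C$ such that $\hat S(u)=0$ for $|u|<2\ell/3$, and $S(w)=i^{|w|}$ whenever $\big||w|-\ell/2\big|\le\ell^{2/3}$. Moreover, $\mathbb E|S(w)-i^{|w|}|\to0$ as $\ell\to\infty$.*

*Proof.* Let $\phi=(|0\rangle+|1\rangle)/\sqrt2$ and $\phi'=(|0\rangle+i|1\rangle)/\sqrt2$. The $\pm1$-valued observable $A=(\sigma_x-\sigma_y)/\sqrt2$ has means $1/\sqrt2$ and $-1/\sqrt2$ in these states. Put $H=\sum_{t=1}^\ell A_t$.

Let $\xi$ be the projection of $\phi^{\otimes\ell}$ onto the spectral subspace $H\ge2\ell/3$, and $\xi'$ the projection of $\phi'^{\otimes\ell}$ onto $H\le-2\ell/3$. Since $2/3<1/\sqrt2$, Hoeffding's inequality shows that each projection changes its vector by at most $e^{-\gamma\ell}$, for a constant $\gamma>0$. So $S_0(w)=2^\ell\,\overline{\xi(w)}\xi'(w)$ satisfies

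$$\mathbb E|S_0(w)-i^{|w|}|\le2e^{-\gamma\ell}.$$

An operator on $|u|$ sites changes $H$ by at most $2|u|$. Hence $\hat S_0(u)=\langle\xi|\sigma_z^u|\xi'\rangle=0$ for $|u|<2\ell/3$.

The difference $T=i^{|w|}-S_0$ depends only on $|w|$. Each weight in the stated window has probability $e^{-o(\ell)}$, so $|T|\le e^{-\gamma\ell+o(\ell)}$ there. Interpolate $(-1)^{|w|}T$ at these weights by a polynomial $p$ of degree $g\le2\ell^{2/3}$. Lagrange's formula gives

$$|p|\le(g+1)\ell^g e^{-\gamma\ell+o(\ell)}\to0\quad\text{on }[0,\ell].$$

Take $S=S_0+(-1)^{|w|}p(|w|)$. The added term has Fourier support on $|u|\ge\ell-g$. ∎

**Lemma 5.** *For all $m$ and $\nu,\delta>0$ there are $n\ge1/\nu$ and a family $\beta^a_z$, $z\in\{0,1\}^n$, on a space $\mathcal B\oplus\mathcal T$ such that:*

- *$\beta^a=\pi\oplus\tau^a$, where $\pi$ is a state independent of $a$ and $\operatorname{tr}\tau^a\le\delta$;*
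- *$\beta^a_z\beta^{a'}_{z'}=0$ whenever $a\ne a'$ and $z,z'$ agree in more than $\nu n$ positions.*

*Proof.* We describe one round that increases distance. It turns a word $x\in\{0,1\}^n$ into a word of length $k=rn^2$, whose positions are $r$ copies of the pairs $(s,t)\in[n]^2$.

At position $(s,t)$, let $\theta_x$ be $0,1,2,3$ according as $x_sx_t$ is $00,01,11,10$. Put $g_x(w)=i^{\theta_x\cdot w}$ for $w\in\{0,1\}^k$.

Suppose $x\ne x'$ have relative Hamming distance $h$. Modulo 4, the difference $\theta_{x'}-\theta_x$ equals 2 in $h^2k$ positions and is odd in $\ell=2h(1-h)k$ positions. So $\bar g_xg_{x'}$ is the product of a constant phase, the parity of the former positions, and $i^{|\tilde w|}$. Here $\tilde w$ consists of the latter bits, some of them flipped.

Replace $i^{|\tilde w|}$ by $S(\tilde w)$ from Lemma 4, changing nothing if $\ell=0$. Call the result $S_{xx'}$, and choose $S_{x'x}=\overline{S_{xx'}}$. Its Fourier coefficients vanish at relative weights below

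$$h^2+\tfrac43h(1-h)=h+\tfrac13h(1-h)=:\varphi(h).$$

Let $\Omega$ be the set of $w$ at which $S_{xx'}=\bar g_xg_{x'}$ for all pairs, and let $\lambda(w)=\sum_{x\ne x'}|S_{xx'}(w)|$. As $r\to\infty$, Lemma 4 gives $\Pr(\Omega)\to1$ and $\mathbb E[\lambda1_{\Omega^c}]\to0$.

For $w\in\Omega$ let $u_x(w)=g_x(w)\in\mathbb C$. For $w\notin\Omega$ choose vectors $u_x(w)$ whose Gram matrix has diagonal entries $\lambda(w)$ and off-diagonal entries $S_{xx'}(w)$. This matrix is positive semidefinite by diagonal dominance. Define

$$v^x_z=2^{-k}\Pr(\Omega)^{-1/2}\bigoplus_w(-1)^{z\cdot w}u_x(w).$$

For $x\ne x'$, the inner product $\langle v^x_z,v^{x'}_{z'}\rangle$ is proportional to $\hat S_{xx'}(z\oplus z')$. The operator $\sum_z|v^x_z\rangle\langle v^x_z|$ is block diagonal in $w$. Its part on $\Omega$ is the maximally mixed state, and the trace of the rest tends to zero.

Now replace a family $\beta^a_x$ by $\sum_x\beta^a_x\otimes|v^x_z\rangle\langle v^x_z|$. This preserves the form $\pi\oplus\tau^a$ and, for large $r$, adds arbitrarily little to $\operatorname{tr}\tau^a$. Since $\varphi$ is increasing, the guaranteed relative distance between non-orthogonal operators of different messages rises from $h$ to $\varphi(h)$.

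Start from $m$ distinct classical words on a one-dimensional space. The iterates of $\varphi$ tend to 1, so finitely many rounds suffice. Repeating symbols ensures $n\ge1/\nu$. ∎

### B. Removing the remainder

Fix $m$ and $\nu>0$. Let $Y$ be the set of all ternary words made of blocks of prescribed lengths, each at least $1/\nu$. Let $\operatorname{ag}(y,y')$ be the sum, over blocks, of the fraction of positions where $y$ and $y'$ agree. Changing one symbol changes $\operatorname{ag}$ by at most $\nu$.

A family is *$b$-separated* if $\sigma^a_y\sigma^{a'}_{y'}=0$ whenever $a\ne a'$ and $\operatorname{ag}(y,y')>b$.

**Definition.** $Y$ has *property $(b,c)$* if, for every Hilbert space $V$ with a basis $\{e_\kappa\}$, not necessarily orthogonal, and every assignment of words $y_\kappa\in Y$, there is a constant $C$ for which the following holds. Given any space $\mathcal H$, Hermitian operators $D^1,\dots,D^m$ on $V\otimes\mathcal H$, and $\epsilon>0$, there are a state $\omega$ on an ancilla $\mathcal A$ and a $b$-separated family $\sigma$ on a space containing $V\otimes\mathcal H\otimes\mathcal A$ such that

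(i) the operators $\sigma^a+D^a\otimes\omega$ are pairwise within $\epsilon$ in trace norm;

(ii) $\max_a\operatorname{tr}\sigma^a\le C\max_a\|D^a\|_1$;

(iii) $\sigma^a_y$ vanishes on $e_\kappa\otimes\mathcal H\otimes\mathcal A$ whenever $\operatorname{ag}(y,y_\kappa)>c$.

We call $\sigma$ a *completion* of $D$. Note that $C$ is independent of $\mathcal H$, $D$ and $\epsilon$.

With no blocks, $Y$ consists of the empty word and has property $(0,0)$: take $\sigma^a=\sum_{a'}|D^{a'}|-D^a$. The next lemma resets $c$ to zero, and the one after it adds a block.

**Lemma 6.** *Property $(b,c)$ implies property $(\max\{b,c+\nu\},0)$.*

*Proof.* Fix $V$, $e_\kappa$ and $y_\kappa$, and let $f_\kappa\in V$ be the dual basis. Let $N(y)$ be the set of words that differ from $y$ in every position. This set is a binary cube, so it is connected under changes of one symbol. Since there are three letters, $N(y)\cap N(y')$ is never empty.

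*Labels.* For each triple $s=(\kappa,\kappa',\zeta)$ with $\zeta\in\{\pm1,\pm i\}$, allowing $\kappa=\kappa'$, we introduce a group of labels. Each label $p$ has a word and a vector $F_p\in V$. The group consists of:

- a first cube, with one label for each word of $N(y_\kappa)$ and $F_p=f_\kappa$;
- a second cube, with one label for each word of $N(y_{\kappa'})$ and $F_p=\zeta f_{\kappa'}$;
- a center $\mu$, with a word in $N(y_\kappa)\cap N(y_{\kappa'})$ and $F_\mu=f_\kappa+\zeta f_{\kappa'}$.

Put $G_s=\sum_{p\in s}|F_p\rangle\langle F_p|$. Since $\sum_\zeta\zeta G_{(\kappa,\kappa',\zeta)}=4|f_\kappa\rangle\langle f_{\kappa'}|$, the $G_s$ span the Hermitian operators on $V$ over the reals.

A *relation* of the group is one of the following real functions on its labels:

- $\mathbf 1_p-\mathbf 1_{\tilde p}$, for neighbors $p,\tilde p$ in one cube;
- $\mathbf 1_\mu-\mathbf 1_{p_1}-\mathbf 1_{p_2}$, where $p_1,p_2$ are the labels in the two cubes with the same word as $\mu$.

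Every relation $r$ satisfies $\sum_pr(p)F_p=0$. The words in its support differ in at most one symbol.

*Claim.* Every matrix indexed by the labels of two groups is the sum of a linear combination of products $r(p)r'(p')$ of relations and a matrix supported on pairs with $\operatorname{ag}\le\nu$.

By duality it suffices to show that $K=0$ whenever $K$ vanishes on those pairs and $r^{\mathsf T}Kr'=0$ for all relations $r,r'$.

First restrict $K$ to a cube from each group. Differences of neighbors span the functions of sum zero, so $K(p,p')=A(p)+B(p')$ there. Given neighbors $p,\tilde p$, choose $p'$ in the other cube with $\operatorname{ag}(p,p')=0$. Then $K(p,p')=K(\tilde p,p')=0$. Thus $A$ is constant, and so is $B$ by symmetry. It follows that $K$ is zero on the two cubes.

Using the relation of the center, we next see that $K(\mu,p')$ is constant as $p'$ ranges over a cube. It is zero because some $p'$ has $\operatorname{ag}(\mu,p')=0$. Likewise $K(p,\mu')=0$. The relations of the two centers then give $K(\mu,\mu')=0$, proving the claim.

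*Vectors.* For each message $a$ and relation $r$ we choose a vector $n^a_r$ in a new space $V'$, and set

$$v^a_p=F_p\oplus\sum_r r(p)\,n^a_r.$$

By the claim, for $a<a'$ we can prescribe the numbers $\langle n^a_r,n^{a'}_{r'}\rangle$ so that

$$\langle v^a_p,v^{a'}_{p'}\rangle=0\quad\text{whenever }\operatorname{ag}(p,p')>\nu.\tag{4}$$

Complete this prescription to a Hermitian matrix with a large enough diagonal to be positive definite. The $n^a_r$ then exist, and we take them as a basis of $V'$. Give $n^a_r$ the word of any label in the support of $r$.

Because $\sum_pr(p)F_p=0$, the cross terms between $V$ and $V'$ cancel in each group:

$$\sum_{p\in s}|v^a_p\rangle\langle v^a_p|=G_s\oplus G'^{\,a}_s.\tag{5}$$

*The completion.* Given $D$, write $D^a=\sum_sG_s\otimes H^a_s$ with $H^a_s$ Hermitian and $\|H^a_s\|_1\le C'\|D^a\|_1$. The constant $C'$ depends only on the $G_s$. Let $H=\sum_{a,s}|H^a_s|$.

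For message $a$ and label $p\in s$, assign the positive operator

$$|v^a_p\rangle\langle v^a_p|\otimes(H-H^a_s)$$

to the word of $p$, adding operators that have the same word. Call this family $\sigma_1$. By (4) it is $\nu$-separated. By (5),

$$\sigma_1^a+D^a=\Big(\sum_sG_s\otimes H\Big)\oplus D'^{\,a},$$

where $D'^{\,a}$ acts on $V'\otimes\mathcal H$.

Use property $(b,c)$ for $V'$ to complete $D'$ by a family $\sigma_2$, with ancilla state $\omega$. Take its space orthogonal to $V\otimes\mathcal H\otimes\mathcal A$, and let $\sigma=\sigma_1\otimes\omega+\sigma_2$. Then (i) holds. So does (ii), because all the vectors were chosen independently of $\mathcal H$, $D$ and $\epsilon$.

If $\sigma^{a'}_{2,y}$ is not orthogonal to the operator of label $p$, then $y$ has agreement at most $c$ with the word of some relation containing $p$. Hence $\operatorname{ag}(y,p)\le c+\nu$, which gives the separation.

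Finally, $\sigma_2$ vanishes on $V\otimes\mathcal H\otimes\mathcal A$, and $\langle v^a_p,e_\kappa\rangle\ne0$ only if the word of $p$ lies in $N(y_\kappa)$. So (iii) holds with $c=0$. ∎

**Lemma 7.** *If $Y$ has property $(b,0)$, then adding one block of suitable length gives a set with property $(\max\{b+\nu,1\},1)$.*

*Proof.* Let $V_0$ have a basis $e_{a,y}$, indexed by $[m]\times Y$, with squared norms 2 and all mutual inner products 1. Give $e_{a,y}$ the word $y$, and let $C_0\ge1$ be the constant of property $(b,0)$ for $V_0$. Take $\beta$ from Lemma 5 with $\delta=1/(4C_0)$. Its length is the length of the new block.

*Lifting.* Let $\sigma$ be a $b$-separated family on a space $\mathcal K$ with words in $Y$. Define

$$J_{a,y}:\mathcal K\otimes(\mathcal B\oplus\mathcal T)\to(\mathcal K\otimes\mathcal B)\oplus(V_0\otimes\mathcal K\otimes\mathcal T)$$

to be the identity on the first summand and tensoring with $e_{a,y}$ on the second. The *lift* of $\sigma$ is

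$$\tilde\sigma^a_{(y,z)}=J_{a,y}(\sigma^a_y\otimes\beta^a_z)J_{a,y}^\dagger,$$

taken to be zero for non-binary $z$. For $a\ne a'$ we have $J_{a,y}^\dagger J_{a',y'}=I$, so the lift is $(b+\nu)$-separated. Moreover,

$$\tilde\sigma^a=(\sigma^a\otimes\pi)\oplus\tilde D^a,\qquad \tilde D^a\ge0,\qquad\operatorname{tr}\tilde D^a\le2\delta\operatorname{tr}\sigma^a.\tag{6}$$

*Iteration.* Suppose $V$, a basis labeled by longer words, and $D_0=D$ are given. Ignore the new block and complete $D_0$ by a family $\sigma_0$. Lift $\sigma_0$, let $D_1$ be the remainder in (6), and complete $D_1$ by $\sigma_1$ using the basis of $V_0$. Continue through the lift of $\sigma_T$, performing every completion with accuracy $\epsilon/(2T+2)$.

Write $\mathcal K_t$ for the space of $\sigma_t$ and $(\mathcal A_t,\omega_t)$ for its ancilla. Put $s_t=\max_a\operatorname{tr}\sigma_t^a$. By (ii) and (6),

$$s_{t+1}\le2\delta C_0s_t=s_t/2.$$

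To place all the lifts on one space, let

$$Z_t=\mathcal K_t\otimes\mathcal B\otimes\bigotimes_{u=t+1}^T(\mathcal A_u\otimes\mathcal B)\quad(0\le t\le T),\qquad Z_{T+1}=V_0\otimes\mathcal K_T\otimes\mathcal T.$$

Call $\tilde\sigma_t\otimes\bigotimes_{u=t+1}^T(\omega_u\otimes\pi)$ *level $t$*. For $t<T$, the space $\mathcal K_{t+1}$ contains $V_0\otimes\mathcal K_t\otimes\mathcal T\otimes\mathcal A_{t+1}$. So level $t$ acts on $Z_t\oplus Z_{t+1}$. Our completion is the sum of the levels on $\bigoplus_tZ_t$, with ancilla state $\omega=\bigotimes_{t=0}^T(\omega_t\otimes\pi)$.

*Verification.* After adding $D^a\otimes\omega$, the total operator of message $a$ is block diagonal. For $t\le T$, its block on $Z_t$ is $\sigma^a_t+D^a_t\otimes\omega_t$ tensored with a fixed state. Its last block has trace at most $2\delta s_T$. Thus (i) holds for large $T$. The family has trace at most $(1+2\delta)\sum_ts_t\le3s_0$, which gives (ii).

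Each level is $(b+\nu)$-separated, and levels that differ by at least two are orthogonal. Levels $t$ and $t+1$ share only $Z_{t+1}$. There, the vectors in the support of the level-$t$ operator for $(a,(y,z))$ have first factor $e_{a,y}$. By (iii) for $\sigma_{t+1}$, they are orthogonal to every level-$(t+1)$ operator with word $(y',z')$ unless $\operatorname{ag}(y,y')=0$. In that case the longer words have agreement at most 1. This proves the separation.

Only level 0 meets the original space. The same argument, applied to $\sigma_0$, gives (iii) with $c=1$. ∎

**Proof of Proposition 3.** Choose an integer $L\ge3/\eta$. Put $\nu=1/L$ and $M=4^L$, and use $m=M+1$ messages. Starting with no blocks, apply Lemmas 7 and 6 alternately. After $j\ge1$ blocks we have property $(1+j\nu,0)$. Hence a fixed set $Y$ with $L$ blocks has property $(2,0)$.

Take $V=\mathcal H=\mathbb C$, with $D^{M+1}=1$ and all other $D^a=0$. In a completion, the operators $\sigma^1,\dots,\sigma^M$ are pairwise within $\epsilon$ and have trace at least $1-\epsilon$. Keep these messages and normalize each of them. Repeat symbols so that all blocks have equal length, and let $n_0$ be the total length. Non-orthogonal operators of different messages now have words agreeing in at most a fraction $2/L$ of the positions.

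A word in $[M]^k$ agrees in more than $k/L$ positions with at most $2^kM^{k-k/L}$ words. A greedy choice therefore gives $2^k$ words with pairwise agreement at most $k/L$. For each of them take the corresponding tensor product of $k$ of our families. The agreement fraction is at most $3/L\le\eta$. The sums are pairwise within $O(k\epsilon)$, and $\epsilon$ is arbitrary. ∎

### C. The lower bounds

Let $x_0,x_1,x_2$ attain $\Delta$. Encode the ternary symbol $j$ as $x_jx_{j+1}x_{j+2}$, with indices modulo 3. Distinct symbols become words at distance exactly $3\Delta$.

For Theorem 1, choose $\eta$ with $(1-\eta)\Delta>D$ and apply this encoding to Proposition 3. Operators of different messages are then orthogonal whenever their words are equal or adjacent in $G_n(D)$. For large $n$ this remains true after a bounded amount of padding.

The inputs compatible with a channel output form a clique. For each message, Bob takes the span of the supports of its operators over that clique. These subspaces are mutually orthogonal, so he identifies the message. The only error is the $O(\sqrt\epsilon)$ of Section II. Any $R<(\log2)/(3n_0)$ is achieved.

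For Theorem 2, take $d=d_W$ and $\eta<1$, and repeat each encoded symbol $r$ times, so that $n=3rkn_0$. Call two ternary words *far* if they agree in at most a fraction $\eta$ of the positions. Bob lists every ternary word whose likelihood strictly exceeds that of all words far from it.

No two listed words are far, so Bob identifies the message as above whenever the transmitted word is listed. By the union and Bhattacharyya bounds, this fails with probability at most $3^{kn_0}e^{-(1-\eta)\Delta n}$. Choose $\epsilon$ so that the preparation error is smaller still. The rate is positive, and we obtain

$$E^*(0^+)\ge(1-\eta)\Delta-\frac{\log3}{3r}.$$

Letting $r\to\infty$ and $\eta\to0$ gives $E^*(0^+)\ge\Delta$.

To compare with (3), draw three letters independently from an optimal $P$. Their average side length has mean $E(0^+)>0$, and it is zero with positive probability. Its maximum therefore exceeds its mean, so $\Delta>E(0^+)$.

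### D. The upper bounds

Consider a code with at least three messages and error $\epsilon$, for a channel with $N$ inputs. In the notation of Section III,

$$P^1_x\rho_A^3P^1_x=\sum_{x',x''}(P^1_x\rho_AP^2_{x'})(P^2_{x'}\rho_AP^3_{x''})(P^3_{x''}\rho_AP^1_x).$$

We use three standard matrix inequalities [16]:

- pinching a positive matrix $A$ does not decrease $\operatorname{tr}A^{1/3}$;
- $\operatorname{tr}|A+B|^{1/3}\le\operatorname{tr}|A|^{1/3}+\operatorname{tr}|B|^{1/3}$;
- $\operatorname{tr}|ABC|^{1/3}\le(\|A\|_1\|B\|_1\|C\|_1)^{1/3}$.

Writing $t_1,t_2,t_3$ for the trace norms of the three factors, we get

$$1=\operatorname{tr}(\rho_A^3)^{1/3}\le\sum_{x,x',x''}(t_1t_2t_3)^{1/3}.$$

So some triple has $t_1t_2t_3\ge N^{-9}$. Each $t_j$ is at most 1, so each is at least $N^{-9}$. By (2), every pair in this triple has $\operatorname{ov}\le4\epsilon N^{18}$.

For a fixed channel and small enough $\epsilon$, all three values of $\operatorname{ov}$ must be zero. Hence

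$$\bar\alpha(G)\ge3\ \Longrightarrow\ \alpha(G)\ge3.\tag{7}$$

The pairwise distances of three words in $X^n$ sum to at most $3n\Delta$. So $G_n(D)$ has no independent triple when $D>\Delta$. This completes the proof of Theorem 1.

For $n$ uses of $W$, the same triple satisfies

$$\operatorname{ov}(x,x')\operatorname{ov}(x',x'')\operatorname{ov}(x'',x)\le(4\epsilon)^3|X|^{18n}.\tag{8}$$

We have $\operatorname{ov}(x,x')=e^{-d_W(x,x')}\,\mathbb E\,e^{-|\Lambda|/2}$. Here $\Lambda$ is the log-likelihood ratio, and the output is drawn proportionally to $\sqrt{W^n(o|x)W^n(o|x')}$.

For a pairwise reversible channel, $\Lambda$ is a sum of $n$ independent bounded variables of mean zero. Jensen's inequality gives $\operatorname{ov}(x,x')\ge e^{-d_W(x,x')-O(\sqrt n)}$. The left side of (8) is thus at least $e^{-3n\Delta-O(\sqrt n)}$, and $E^*(0^+)\le\Delta+6\log|X|$.

For the erasure channel, distinct letters have $d_W=\log(1/p)$. This gives the stated value of (3), and $\Delta=\log(1/p)$ when $q\ge3$. If all symbols are erased, Bob's state is independent of the message, so the error is at least $p^n/2$. This completes the proof of Theorem 2. ∎

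## V. Discussion

For the ternary Hamming distance and $8/9<D<1$, inequality (1) and Theorem 1 give, for large $n$,

$$\alpha(G_n(D))=\alpha^*(G_n(D))=3,\qquad e^{Rn}\le\bar\alpha(G_n(D))\le\vartheta(G_n(D)).$$

So the Lovász bound survives vanishing error, while Schrijver's bound fails by a power of the number of vertices. By (7), three is the smallest independence number at which such a gap can occur.

The construction is not efficient. We have not optimized the rate $R$, and in the example above compactness forces the dimension of the shared state to diverge as the error tends to zero. It would be useful to know how much entanglement a given error requires.

Theorem 2 leaves the exact value of $E^*(0^+)$ open in general. For the binary symmetric channel it shows that $E^*(0^+)/E(0^+)\ge4/3$ at every crossover probability in $(0,1/2)$, and that the ratio tends to $4/3$ as the noise vanishes. The non-signalling ratio is 2 [9], so at low noise entanglement lies strictly between the unassisted and non-signalling models. Determining the ratio at high noise is a natural next problem.

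## References

[1] M. Plotkin, IRE Trans. Inf. Theory **6**, 445 (1960).

[2] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, Inf. Control **10**, 65 and 522 (1967).

[3] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[4] T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, Phys. Rev. Lett. **104**, 230503 (2010).

[5] S. Beigi, Phys. Rev. A **82**, 010303 (2010).

[6] R. Duan, S. Severini, and A. Winter, IEEE Trans. Inf. Theory **59**, 1164 (2013).

[7] T. Cubitt, L. Mančinska, D. Roberson, S. Severini, D. Stahlke, and A. Winter, arXiv:1310.7120.

[8] W. Matthews, arXiv:1109.5417.

[9] T. Shariat, M. Hoogsteder-Riera, and M. Tomamichel, arXiv:2609.34213.

[10] W. Slofstra, Forum Math. Pi **7**, e1 (2019).

[11] S. Douglas and N. Mghirbi, arXiv:2611.10481.

[12] L. Mančinska, arXiv:2610.06512.

[13] J. Briët and J. Zuiddam, Quantum Inf. Comput. **17**, 106 (2017).

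[14] G. De Palma, M. Marvian, D. Trevisan, and S. Lloyd, IEEE Trans. Inf. Theory **67**, 6627 (2021).

[15] W. van Dam and P. Hayden, Phys. Rev. A **67**, 060302 (2003).

[16] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chapters II–IV.
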